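\documentclass[oneside, 12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Linear Statistics of Random Zeros in a Strip]
{A Short Proof of the Common Limit Theorem for Random Polynomials with Zeros in a Strip and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60B10; secondary: 60F05, 60F15, 60F25}

\begin{abstract}
Let $p_n$ be a random polynomial of degree $n$ with zeros in a fixed horizontal strip. Hu and Chang stated that, for regular test functions and under growth conditions on the zeros and the normalizations, a limit of the linear statistics of the zeros of $p_n$ is inherited by the zeros of $p_n^{(k)}$, for fixed $k$. We give a short proof for convergence almost surely, in probability and in distribution. It uses Rolle's theorem for real zeros and one contour integral for complex zeros. The same estimate handles centered statistics and $L^q$ convergence when the growth conditions also hold in $L^1$ and $L^q$, respectively. We show by examples that these extra hypotheses cannot be omitted, nor can a condition on the normalization that is missing from Hu and Chang's third theorem. For unscaled zeros, their statement holds with no extra hypothesis when the normalization is at least of order $\sqrt n$, and for real zeros this threshold is exact.
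\end{abstract}

\maketitle

\section{Introduction}

Let $\{p_n\}_{n=1}^\infty$ be random polynomials on a common probability space, with $\deg p_n=n$. They may be specified through their zeros, through their coefficients, or as characteristic polynomials. We write $Z^{(n)}_1,\ldots,Z^{(n)}_n$ for the zeros of $p_n$ and $X^{n,k}_1,\ldots,X^{n,k}_{n-k}$ for those of $p_n^{(k)}$, counted with multiplicity.

For independent and identically distributed (i.i.d.) zeros, Pemantle and Rivin (\cite{pr}) conjectured that the critical points have the same limiting distribution as the zeros, and proved this under an energy condition. Kabluchko (\cite{k}) proved it in general, with convergence in probability, and Byun, Lee and Reddy (\cite{blr}) extended his theorem to every fixed derivative. Totik (\cite{t}) studied the deterministic problem.

Hu and Chang (\cite{hc}) proposed a more general principle for zeros in a strip: other limit theorems for linear statistics, such as the central limit theorem, also pass from $p_n$ to $p_n^{(k)}$. Their argument uses the companion matrix of Cheung and Ng (\cite{cn}), Duhamel's formula, a trace identity and, for $k>1$, an inequality of de Bruijn and Springer. The trace identity is not correct (Remark \ref{trace}). O'Rourke and Williams (\cite{ow}, Theorem 2.18 of the arXiv version) later bounded the difference of the two sums by a contour integral of the test function. Their result, the closest to our comparison inequality, concerns $k=1$, bounded i.i.d.\ zeros and test functions analytic on a disc containing the zeros. Its proof also uses a companion matrix.

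Our purpose is to prove the principle of Hu and Chang directly, with no matrices, from the computation behind the Gauss--Lucas theorem. We begin with their setting.

\medskip
{\bf A1}. There is a constant $C_0\ge0$ such that, almost surely (a.s.), $|\Im Z^{(n)}_j|\le C_0$ for all $n$ and $j$.
\medskip

As in \cite{hc}, a {\it test function} is a function $f$ on $\mathbb R$ such that $f$ and $f'$ are bounded, the Fourier transform $\hat f(t)=\frac1{2\pi}\int f(u)e^{-itu}\,du$ exists (that is, $f\in L^1$), and
\begin{equation}\label{test}
f(x)=\int\hat f(t)e^{itx}\,dt,\qquad \int|\hat f(t)|e^{3C_0|t|}\,dt<\infty .
\end{equation}
If $C_0>0$, this formula extends $f$ holomorphically to $|\Im z|<3C_0$, and we may differentiate under the integral sign there. So for every $C_0\ge0$ there is a constant $M$ with
\begin{equation}\label{M}
|f(z)|\le M,\qquad |f'(z)|\le M\qquad\text{for }|\Im z|\le 2C_0 .
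\end{equation}

Given sequences $\{a_n\}$ and $\{b_n\}$ of positive numbers, the linear statistics are
$$
L_n=\frac1{a_n}\sum_{j=1}^n f\bigg(\frac{Z^{(n)}_j}{b_n}\bigg),\qquad
L^{(k)}_n=\frac1{a_{n-k}}\sum_{j=1}^{n-k}f\bigg(\frac{X^{n,k}_j}{b_{n-k}}\bigg).
$$
Their centered versions are $\bar L_n=L_n-{\bf E}L_n$ and $\bar L^{(k)}_n=L^{(k)}_n-{\bf E}L^{(k)}_n$. Theorems 1, 2 and 3 of \cite{hc} correspond to the following three cases, which we treat together.
\begin{description}
\item[Case 1] $a_n\to\infty$ and $b_n\equiv1$.
\item[Case 2] $a_n\equiv1$ and $b_n\to\infty$.
\item[Case 3] $a_n\to\infty$ and $b_n\to\infty$.
\end{description}
The growth conditions concern the quantities
\begin{gather*}
\alpha_{n,r}=n\left|\frac1{a_{n-r}}-\frac1{a_{n-r-1}}\right|,\qquad
\beta_{n,r}=\frac1{a_{n-r-1}}\left|\frac1{b_{n-r}}-\frac1{b_{n-r-1}}\right|\sum_{j=1}^n|Z^{(n)}_j|,\\
\gamma_{n,r}=\frac{\max_j|Z^{(n)}_j|}{a_{n-r}b_{n-r}}.
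\end{gather*}

{\bf B1}. For each fixed $r\ge0$, $\alpha_{n,r}\to0$ as $n\to\infty$.

\smallskip
{\bf B2}. For each fixed $r\ge0$, $\beta_{n,r}\to0$ and $\gamma_{n,r}\to0$ a.s.\ as $n\to\infty$.
\medskip

Together, {\bf B1} and {\bf B2} are exactly assumption {\bf A2} of \cite{hc} in Case 1, and exactly assumption {\bf A3} in Case 2. In Case 3, assumption {\bf A4} of \cite{hc} is {\bf B2} alone, which does not suffice (Remark \ref{B1needed}).

\begin{theorem}\label{main}
Assume {\bf A1}, {\bf B1} and {\bf B2}, and fix a test function $f$ and $k\ge1$. Put $c=0$ in Cases 1 and 3, and $c=kf(0)$ in Case 2.
\begin{enumerate}
\item[(i)] $L_n-L^{(k)}_n\to c$ a.s. Hence, in Cases 1 and 3, if $L_n$ converges a.s., in probability or in distribution, then $L^{(k)}_n$ has the same limit in the same sense.
\item[(ii)] Suppose that the limits in {\bf B2} also hold in $L^q$ for some $q\ge1$. Then $L_n-L^{(k)}_n\to c$ in $L^q$, and $\bar L_n-\bar L^{(k)}_n\to0$ a.s.\ and in $L^q$. Hence, in all three cases, if $\bar L_n$ converges a.s., in probability, in distribution or in $L^q$, then $\bar L^{(k)}_n$ has the same limit in the same sense.
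\end{enumerate}
\end{theorem}

In \cite{hc} the mode of convergence is left unspecified, and the centered statements are made without the hypothesis of (ii). The next two results, which are not needed for Theorem \ref{main}, explain why we add it. In Case 1 it is superfluous for normalizations of order at least $\sqrt n$.

\begin{theorem}\label{large}
In Case 1, assume {\bf A1}, {\bf B1} and $\liminf a_n/\sqrt n>0$, and fix a test function $f$ and $k\ge1$. Then $|L_n-L^{(k)}_n|$ and $|\bar L_n-\bar L^{(k)}_n|$ are a.s.\ bounded by a deterministic sequence tending to $0$. Thus all conclusions of Theorem \ref{main} hold, for every $q\ge1$, even without {\bf B2}.
\end{theorem}

Below this threshold, the statements of \cite{hc} about centered statistics and convergence in mean are false as printed.

\begin{theorem}\label{small}
Fix one of the three cases, and let $\{a_n\}$ be a sequence allowed in that case which satisfies {\bf B1} and $\liminf a_n/\sqrt n=0$. Then there are a sequence $\{b_n\}$ allowed in that case, random polynomials with real zeros satisfying {\bf B2}, and a test function for $C_0=0$, with the following property: $L_n=\bar L_n=0$ for all $n$, but $L^{(1)}_n$ does not tend to $0$ in $L^1$, and $\bar L^{(1)}_n$ does not tend to $0$ in distribution.
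\end{theorem}

\begin{remark}\label{B1needed}
Condition {\bf B1} cannot be omitted in Case 3, even for deterministic zeros. Let $s_n=0$ for even $n$ and $s_n=1$ for odd $n$, and take
$$
f(x)=e^{-x^2},\qquad a_n=ne^{-s_n},\qquad b_n=n,\qquad p_n(z)=(z-ns_n)^n .
$$
Then $\beta_{n,r}$ and $\gamma_{n,r}$ are $O(1/n)$ and $L_n=1$ for all $n$, while $L^{(1)}_n=e$ for even $n$.
\end{remark}

\begin{remark}
If $Z^{(n)}_j=Z_j$ are i.i.d.\ in a strip, the variables $f(Z_j)$ are bounded and i.i.d. Theorem \ref{large} with $a_n=n$, $\sqrt n$ and $\sqrt{n\log\log n}$ then gives the law of large numbers, the central limit theorem and the law of the iterated logarithm for $\sum_j f(X^{n,k}_j)$, with no moment condition on $Z_1$. Compare Remarks 1 and 2 of \cite{hc}.
\end{remark}

Section 2 contains a deterministic comparison inequality. In Section 3 we deduce Theorem \ref{main} from it, and then prove the two complementary theorems.

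\section{A comparison inequality}

Let $p$ be a polynomial of degree $n\ge2$ with zeros $z_1,\ldots,z_n$ and critical points $x_1,\ldots,x_{n-1}$. Write $S(p)=\sum_jf(z_j)$, so that $S(p')=\sum_jf(x_j)$. Put
\begin{equation}\label{h}
g(z)=\frac{p'(z)}{p(z)}=\sum_{j=1}^n\frac1{z-z_j},\qquad
h(z)=\frac{g'(z)}{g(z)}=\sum_{j=1}^{n-1}\frac1{z-x_j}-\sum_{j=1}^n\frac1{z-z_j}.
\end{equation}

\begin{lemma}\label{gl}
If the zeros of $p$ lie in a closed convex set $K$, then so do its critical points, and $|h(z)|\le1/\operatorname{dist}(z,K)$ for $z\notin K$.
\end{lemma}

\begin{proof}
Let $z\notin K$, let $w$ be the nearest point of $K$, and put $d=|z-w|$ and $u=(z-w)/d$. By convexity, $\Re\big(\bar u(z-z_j)\big)\ge d$ for every $j$. Therefore
$$
|g(z)|\ge\Re\big(ug(z)\big)=\sum_{j=1}^n\frac{\Re\big(\bar u(z-z_j)\big)}{|z-z_j|^2}
\ge d\sum_{j=1}^n\frac1{|z-z_j|^2}\ge d\,|g'(z)| .
$$
The last sum is positive, so also $p'(z)\ne0$.
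\end{proof}

\begin{lemma}\label{comp}
There is a constant $C_1$, depending only on $M$ and $C_0$, such that
$$
|S(p)-S(p')-f(0)|\le C_1R
$$
whenever the zeros of $p$ lie in $\{|z|\le R,\ |\Im z|\le C_0\}$.
\end{lemma}

\begin{proof}
The case $R=0$ is trivial, so let $R>0$. If $C_0=0$, Rolle's theorem allows us to order the points so that $z_1\le x_1\le z_2\le\cdots\le x_{n-1}\le z_n$. The left side is then at most
$$
|f(z_n)-f(0)|+\sum_{j=1}^{n-1}|f(z_j)-f(x_j)|\le MR+2MR .
$$

If $C_0>0$, put $\delta=\min(R,C_0)$. The zeros lie in the rectangle $K=\{|\Re z|\le R,\ |\Im z|\le\delta\}$. Let $\Gamma$ be the positively oriented boundary of $2K$. By (\ref{h}) and the residue theorem,
$$
S(p)-S(p')-f(0)=-\frac1{2\pi i}\oint_\Gamma\big(f(z)-f(0)\big)h(z)\,dz .
$$
The length of $\Gamma$ is at most $16R$. On $\Gamma$, Lemma \ref{gl} and (\ref{M}) give
$$
|h(z)|\le\frac1\delta,\qquad |f(z)-f(0)|\le M\min(3R,2)\le M\Big(3+\frac2{C_0}\Big)\delta .
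$$
So we may take $C_1=\frac8\pi M(3+2/C_0)$.
\end{proof}

\begin{remark}
We claim no novelty for Lemma \ref{gl}. It is the usual proof of the Gauss--Lucas theorem with one more inequality at the end. The same device gives the standard bound $1/|\Im z|$ for the difference of the resolvent traces of a Hermitian matrix and a principal submatrix of size one less (\cite{bs}, Appendix A). A degree-independent bound on $h$ outside the convex hull of the zeros is also used by H\"agg and Shapiro (\cite{hs}). Comparing real zeros with critical points by interlacing is classical; see, for example, the introduction of \cite{blr}.
\end{remark}

\begin{remark}\label{trace}
Lemma \ref{comp} takes the place of the comparison identity in Section 2 of \cite{hc}. That identity is derived from ${\rm Tr}\,e^{A+B}={\rm Tr}(e^Ae^B)$, which does not hold for general matrices. For $p(z)=z^3-z$ and $z_1=0$ it would read $2\cos(t/\sqrt3)-2\cos t=\frac23t\sin t$, where only the left side is bounded.
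\end{remark}

\section{Proofs and concluding remarks}

\begin{proof}[Proof of Theorem \ref{main}]
Take $n$ so large that $b_{n-k},\ldots,b_n\ge1$. Dividing by these numbers keeps the zeros in the strip $|\Im z|\le C_0$. Put
$$
T_r=\frac1{a_{n-r}}\sum_{j=1}^nf\bigg(\frac{Z^{(n)}_j}{b_{n-r}}\bigg),\qquad 0\le r\le k,
$$
so that $T_0=L_n$. Changing first $a_{n-r}$ to $a_{n-r-1}$ and then $b_{n-r}$ to $b_{n-r-1}$, we get from (\ref{M})
\begin{equation}\label{scale}
|T_r-T_{r+1}|\le M(\alpha_{n,r}+\beta_{n,r}),\qquad 0\le r<k .
\end{equation}

Let $P(z)=p_n(b_{n-k}z)$ and $R=\max_j|Z^{(n)}_j|/b_{n-k}$. Then $T_k=S(P)/a_{n-k}$ and $L^{(k)}_n=S(P^{(k)})/a_{n-k}$. By Lemma \ref{gl}, the zeros of $P,P',\ldots,P^{(k-1)}$ all lie in the convex set $\{|z|\le R,\ |\Im z|\le C_0\}$. Apply Lemma \ref{comp} to these $k$ polynomials, divide by $a_{n-k}$, and add (\ref{scale}). This gives
\begin{equation}\label{final}
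\left|L_n-L^{(k)}_n-\frac{kf(0)}{a_{n-k}}\right|
\le M\sum_{r=0}^{k-1}(\alpha_{n,r}+\beta_{n,r})+kC_1\gamma_{n,k}\quad\text{a.s.}
\end{equation}

In each case $kf(0)/a_{n-k}\to c$, and the right side of (\ref{final}) tends to $0$ a.s. This proves (i), using Slutsky's theorem for convergence in distribution. Under the hypothesis of (ii), the right side also tends to $0$ in $L^q$. In particular ${\bf E}[L_n-L^{(k)}_n]\to c$, and subtracting this mean proves (ii).
\end{proof}

We turn to the two complements.

\begin{proof}[Proof of Theorem \ref{large}]
Let $\omega_n$ be the supremum of $|S(p)-S(p')|$ over all $p$ of degree $n$ with zeros in $|\Im z|\le C_0$. By (\ref{scale}) and Lemma \ref{gl},
$$
|L_n-L^{(k)}_n|\le\sum_{r=0}^{k-1}\Big(M\alpha_{n,r}+\frac{\omega_{n-r}}{a_{n-k}}\Big)\quad\text{a.s.},
$$
and centering at most doubles this bound. So it suffices to prove $\omega_n=o(\sqrt n)$. Fix $\rho>0$.

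Suppose that $C_0=0$. Treating real and imaginary parts separately, we may take $f$ real. With the ordering used in Lemma \ref{comp}, the intervals $I_j=[z_j,x_j]$ have disjoint interiors. Those inside $[-\rho,\rho]$ contribute at most $2M\rho$ to $\sum_j|f(z_j)-f(x_j)|$. At most two have $\rho$ or $-\rho$ as an interior point, and the rest lie in $\{|x|\ge\rho\}$. Since $(u-v)^2\le2\big|u|u|-v|v|\big|$ for real $u,v$, and $(f|f|)'=2|f|f'$, we have
$|f(z_j)-f(x_j)|^2\le4M\int_{I_j}|f|$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{real}
\omega_n\le5M+2M\rho+\bigg(4Mn\int_{|x|\ge\rho}|f|\,dx\bigg)^{1/2}.
\end{equation}

Suppose that $C_0>0$, and let $\Lambda$ be the union of the lines $\Im z=\pm3C_0/2$. Since $\hat f$ is bounded, (\ref{test}) and Plancherel's theorem give $f\in L^2(\Lambda)$. By Lemma \ref{gl}, $|h|\le2/C_0$ on $\Lambda$. Each line bounds a half-plane free of poles of $h$, and $h(z)=O(1/z)$ at infinity, so $\int h^2\,dx=0$ along each line. Each of the $2n-1$ terms of $h$ contributes at most $\pi$ to $\int|\Im h|\,dx$. Hence, along each line,
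$$
\int|h|^2\,dx=2\int(\Im h)^2\,dx\le\frac4{C_0}\int|\Im h|\,dx\le\frac{8\pi n}{C_0}.
$$
Apply the residue theorem to $fh$ on long rectangles with horizontal sides in $\Lambda$. The vertical sides contribute nothing in the limit, because $f$ is bounded and $h\to0$. Thus $2\pi|S(p)-S(p')|\le\int_\Lambda|fh|\,dx$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{complex}
2\pi\omega_n\le\frac{8M\rho}{C_0}+\bigg(\frac{16\pi n}{C_0}\int_{\Lambda\cap\{|\Re z|\ge\rho\}}|f|^2\,dx\bigg)^{1/2}.
\end{equation}

Divide (\ref{real}) or (\ref{complex}) by $\sqrt n$, let $n\to\infty$, and then let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Put $\eta_n=(a_{n-1}/\sqrt n)^{1/2}$ and $\varepsilon_n=\eta_n/\sqrt n$. As $\liminf\eta_n=0$, there is an infinite set $N\subset\{2,3,\ldots\}$ with infinite complement and $\sum_{n\in N}\eta_n\le1$. In Cases 2 and 3, let $b_n$ be the number of elements of $\{1,\ldots,n\}\setminus N$. Then $b_n=b_{n-1}$ for $n\in N$ in all three cases.

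For $n\in N$, choose a polynomial $Q_n$ of degree $n$ with simple real zeros. Dilating and translating these polynomials one after another, we can arrange that all their zeros, all their critical points and the origin are at mutual distances at least $2$. Fix a smooth real function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$, and set
$$
f=\sum_{n\in N}f_n,\qquad f_n(x)=\varepsilon_n\sum_{y:\,Q_n'(y)=0}\varphi\Big(\frac{x-y}{\varepsilon_n}\Big).
$$
The bumps have disjoint, locally finite supports, so $f$ is smooth and $f$ and $f'$ are bounded. Also $\|f_n\|_1\le\eta_n^2\|\varphi\|_1$. For $F_n(x)=f_n(\varepsilon_nx)$, the Cauchy--Schwarz inequality and Plancherel's theorem give
$$
\|\hat f_n\|_1=\|\hat F_n\|_1\le C\big(\|F_n\|_2^2+\|F_n'\|_2^2\big)^{1/2}\le C'\sqrt n\,\varepsilon_n=C'\eta_n,
$$
with $C$ and $C'$ independent of $n$. So $f$ and $\hat f$ are integrable, and $f$ is a test function for $C_0=0$.

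Let $U$ be uniform on $(0,1)$. Put $p_n(z)=Q_n(z/b_n)$ if $n\in N$ and $U<\eta_n$, and $p_n(z)=z^n$ otherwise. Almost surely $p_n(z)=z^n$ for all large $n$, so {\bf B2} holds. Since $f$ vanishes at the origin and at the zeros of every $Q_n$, we have $L_n=0$. On the other hand, for $n\in N$,
$$
L^{(1)}_n=\frac{(n-1)\varepsilon_n}{a_{n-1}}\,{\bf 1}_{\{U<\eta_n\}},\qquad {\bf E}L^{(1)}_n=\frac{n-1}n .
$$
Along $N$, therefore, ${\bf E}|L^{(1)}_n|\to1$ and $\bar L^{(1)}_n\to-1$ a.s.
\end{proof}

\begin{remark}
The proof of Theorem \ref{main} uses only (\ref{M}) and, when $C_0>0$, the holomorphy of $f$ near the strip $|\Im z|\le2C_0$. For real zeros it applies to every bounded Lipschitz function.
\end{remark}

\begin{remark}
Inequality (\ref{final}) holds sample by sample. So if the limits in {\bf B2} hold only in probability, then $L_n-L^{(k)}_n\to c$ in probability. In Cases 1 and 3 this still transfers convergence in probability and in distribution, a weakening of the kind anticipated in Remark 5 of \cite{hc}.
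\end{remark}

\end{document}
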